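\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\tight}{\mathit{tight}}
\newcommand{\live}{\mathit{live}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\drop}{\mathsf{drop}}

\title{Complementation into Emerson-Lei Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how many states are needed to complement an $n$-state
transition-based Emerson-Lei automaton (TELA) when the result may again be a
TELA. In our construction, the states guess a partition of the run DAG and the
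acceptance condition tests the quotient for accepting cycles. As a result,
colours that occur only under $\Inf$ do not enter the state bound. If $f$
colours occur under $\Fin$ and $n\ge4$, the worst case is
$(\Theta(n))^{n\binom{f}{\lfloor f/2\rfloor}}$ states, with absolute constants.
For every union-closed condition of alternation depth $d\ge1$, we determine the
worst case up to a factor polynomial in $n$ and~$d$. In particular, state-based
Streett automata have complements with $2^{O(n\log n)}$ states and an
acceptance formula of polynomial length, although B\"uchi complements may need
$2^{\Omega(n^2\log n)}$ states. We show that deterministic TELAs may need
$2^{\Omega(n^2\log n)}$ states too. Hence, with TELAs as outputs, Streett
determinization is far harder than Streett complementation. The lower bounds
use alphabets that grow with the automaton.
\end{abstract}

\section{Introduction}

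Automata-based procedures for language inclusion and for logics with quantifier
alternation rely on complementing $\omega$-automata. For B\"uchi automata with
$n$ states, the cost of this operation is about $(0.76n)^n$ states, and it is
known up to a polynomial factor~\cite{FKV06,Yan08,Schewe09}. Richer acceptance
conditions make the input smaller and the blow-up larger. State-based Streett
automata, for instance, need $2^{\Theta(n^2\log n)}$
states~\cite{CZlower,CZupper}. The richest conditions are those of Emerson and
Lei~\cite{EL87}. They are Boolean combinations of atoms $\Inf(c)$ and
$\Fin(c)$, which say that the colour $c$ is seen infinitely or finitely often.
Havlena, Leng\'al, and \v{S}mahl\'ikov\'a~\cite{HLS} set out to find the precise
cost of complementing transition-based Emerson-Lei automata (TELAs). They gave
upper bounds for TELAs and several subclasses, which are listed as the best
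known ones in~\cite{Elevator}.

These constructions return B\"uchi or generalized B\"uchi automata. Such an
automaton has to remember in its state \emph{why} the runs of the input are
rejecting. In~\cite{HLS} the reason is a set of missing colours for each state,
and in~\cite{CZupper} it is a sequence of Streett pairs. A user of TELAs,
however, only needs the complement to be a TELA. We show that the reasons then
need not be stored at all, and we determine the cost that remains
(Table~\ref{tab}).

\begin{table}[t]
\centering
\caption{Worst-case number of states of the complement. In the last column,
every entry is both an upper and a lower bound, and $0.76$ stands for
$\kappa+o(1)$ with $\kappa\approx0.76$. The number of maximal non-models of the
condition is denoted by $\mu$.}
\label{tab}
\small
\begin{tabular}{lll}
\toprule
input & (generalized) B\"uchi output & TELA output\\
\midrule
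$\Inf$-TELA & $O(n(0.76n\mu)^n)$ \cite{HLS} & $(0.76n)^n$\\
gen.\ Rabin, $r$ pairs, $\ell$ $\Inf$s each
  & $O(n^r(0.76n\ell)^{nr})$ \cite{HLS} & $(0.76n)^{nr}$\\
state-based Streett
  & $2^{\Theta(n^2\log n)}$ \cite{CZlower,CZupper} & $2^{\Theta(n\log n)}$\\
TELA, $k$ colours, $f$ under $\Fin$
  & $O(n^{2^k}(0.76nk)^{n2^k})$ \cite{HLS}
  & $(\Theta(n))^{n\binom{f}{\lfloor f/2\rfloor}}$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes the following contributions.
\begin{enumerate}
\item We give a complementation procedure whose states only name parts of the
  run DAG. The colours seen infinitely often describe a small \emph{limit
  graph} on the names, and the acceptance condition tests this graph
  (Section~\ref{sec:construction}).

\item For \emph{every} union-closed condition of depth $d\ge1$, we show that
  the worst-case number of states is an explicit number $\tight_d(n)$, up to a
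  factor polynomial in $n$ and $d$ (Theorems~\ref{thm:upper}
  and~\ref{thm:lower}). No other feature of the condition matters.

\item In particular, up to polynomial factors, TELAs without $\Fin$ cost as
  much as B\"uchi automata, and Streett automata with $k$ pairs cost as much as
  parity automata with $2k$ colours. The latter cost is $(\Theta(nk/\log k))^n$
  for $2\le k\le2^n$. State-based Streett automata cost $2^{\Theta(n\log n)}$.
  For these classes, and for generalized Rabin automata, the acceptance formula
  of the complement has polynomial length
  (Corollaries~\ref{cor:rabin}--\ref{cor:statebased}).

\item For general TELAs with $n\ge4$ states and $f$ colours under $\Fin$, we
  show that the worst case lies between $((n-2)!)^W$ and $(cn)^{nW}$. Here
  $W=\binom{f}{\lfloor f/2\rfloor}$ and $c$ is an absolute constant
  (Theorem~\ref{thm:general}). The other colours do not affect the bound.

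\item We show that the savings for Streett automata and for TELAs without
  $\Fin$ are impossible if the output is deterministic or has a union-closed
  condition (Theorem~\ref{thm:separation}). Cai and Zhang~\cite{CZhelp} asked
  whether some type of $\omega$-automata is considerably harder to determinize
  than to complement, and found none among the classical translations. When
  both operations may return TELAs, Streett automata are such a type.
\end{enumerate}
All lower bounds use alphabets that depend on the automaton. The results concern
the size of complements. Emptiness of TELAs is NP-complete~\cite{EL87}, and we
do not claim faster algorithms for language inclusion.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$, and \emph{almost all} means all but finitely
many. The letters of a word $w\in\Sigma^\omega$ are $w_0,w_1,\dots$ The notation
$\poly(\cdot)$ stands for a fixed polynomial in the listed arguments.

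\subsection{Acceptance Conditions}

A \emph{condition} over a finite set $\Gamma$ of \emph{colours} is a formula
built with $\land$ and $\lor$ from $\mathit{tt}$, $\mathit{ff}$, and the atoms
$\Inf(c)$ and $\Fin(c)$ for $c\in\Gamma$. A set $M\subseteq\Gamma$ satisfies
$\Inf(c)$ iff $c\in M$, and $\Fin(c)$ iff $c\notin M$. A set that satisfies
$\alpha$ is a \emph{model} of~$\alpha$, and $|\alpha|$ is the length
of~$\alpha$.

A condition is \emph{union-closed} if the union of any two models is a model.
An \emph{alternating chain of length $d$} is a chain
\[
  R_1\subset A_1\subset R_2\subset A_2\subset\dots\subset R_d\subset A_d
  \subseteq\Gamma
\]
in which every $A_i$ is a model and no $R_i$ is. The \emph{depth} of a condition
is the largest length of such a chain. We use the following classes.
\begin{itemize}
\item A \emph{basic} condition is
  $\Fin(c_1)\land\dots\land\Fin(c_t)\land\varphi$, where $t\ge0$ and $\varphi$
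  has no $\Fin$ atom. It is union-closed. Its depth is at most~1, since every
  set between two models is a model. Examples are the \emph{B\"uchi} condition
  $\Inf(G)$, a \emph{Rabin pair} $\Fin(B)\land\Inf(G)$, and their
  \emph{generalized} versions, which have a conjunction of $\Inf$ atoms.
\item A \emph{(generalized) Rabin} condition is a disjunction of (generalized)
  Rabin pairs.
\item A \emph{Streett} condition with $k$ pairs is
  $\bigwedge_{j<k}(\Fin(B_j)\lor\Inf(G_j))$. It is union-closed. Its depth is
  at most $k$, since each $A_i\setminus R_i$ contains some $G_j$. If the $2k$
  colours are distinct, adding them in the order $B_0,G_0,B_1,G_1,\dots$ shows
  that the depth is~$k$.
\item The \emph{parity} condition with $2d$ colours is
  $\bigvee_{i<d}(\Fin(0)\land\Fin(2)\land\dots\land\Fin(2i)\land\Inf(2i+1))$.
  Its models are the sets with an odd minimum, so it is union-closed and has
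  depth~$d$.
\end{itemize}

\subsection{Automata}

A TELA over a finite alphabet $\Sigma$ is a tuple
$\A=(Q,\delta,I,\Gamma,\mathsf p,\Acc)$. It has $n=|Q|\ge1$ states, transitions
$\delta\subseteq Q\times\Sigma\times Q$, initial states $I\subseteq Q$, a
\emph{label} $\mathsf p(\tau)\subseteq\Gamma$ for each $\tau\in\delta$, and a
condition $\Acc$. As in~\cite{HLS}, two states are joined by at most one
transition per letter. A run is \emph{accepting} if the colours that it sees
infinitely often form a model of $\Acc$. The language $\lang(\A)$ consists of
the words with an accepting run from $I$. A \emph{complement} of $\A$ is any
TELA with the language $\Sigma^\omega\setminus\lang(\A)$.

We write $\delta(S,a)$ for the set of $a$-successors of $S\subseteq Q$, and we
put $\|\A\|=n+|\delta|+|\Gamma|+|\Acc|$. A TELA is an \emph{$\Inf$-TELA} if
$\Acc$ has no $\Fin$ atom. It is \emph{state-based} if the label of a transition
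depends only on its source. It is \emph{deterministic} if $|I|=1$ and each state
has at most one successor per letter.

\subsection{Run DAGs}

A \emph{level graph} has vertices in $Q\times\omega$, where $(q,t)$ lies on
\emph{level}~$t$. Its edges lead from a level to the next one and are labelled
by sets of colours. An edge is \emph{inside} a set of vertices if both its ends
belong to the set.

For $w\in\Sigma^\omega$, let $S_0=I$ and $S_{t+1}=\delta(S_t,w_t)$. The
\emph{run DAG} $\G_w$ is the level graph with the vertices $(q,t)$ for
$q\in S_t$. It has an edge from $(q,t)$ to $(q',t+1)$ for every transition
$(q,w_t,q')$, with the label of that transition. An infinite path
\emph{satisfies} $\alpha$ if the colours that it sees infinitely often form a
model of~$\alpha$. All vertices are reachable from level~0. Hence
$w\in\lang(\A)$ iff some infinite path of $\G_w$, starting anywhere, satisfies
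$\Acc$.

\section{Complementation with Limit Graphs}\label{sec:construction}

We first describe the partitions of the run DAG that the complement guesses.
We then give the construction and bound the length of its acceptance condition.

\subsection{Run DAG Labelling}

A \emph{core} of a level graph $H$ is an infinite set $K$ of vertices such that
every vertex of $K$ reaches almost all vertices of $K$ by paths inside~$K$. Let
$C_H(K)$ be the set of colours that occur on infinitely many edges of $H$
inside~$K$.

\begin{lemma}\label{lem:core}
A core $K$ of $H$ contains an infinite path that sees exactly the colours of
$C_H(K)$ infinitely often. In particular, $K$ meets almost all levels, so at most
$n$ cores can be pairwise disjoint.
\end{lemma}

\begin{proof}
A finite path inside $K$ can be extended inside $K$ to almost every vertex
of~$K$. It can therefore be extended through an edge with any given colour of
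$C_H(K)$. Extend it forever, visiting these colours in turn. Every other colour
occurs on only finitely many edges inside~$K$.
\qed
\end{proof}

A \emph{decomposition} of $H$ is a partition of its vertices into a sequence of
\emph{parts} $E_0,K_1,E_1,\dots,K_s,E_s$, where $s\ge0$ and the sets $E_i$ may be
empty, such that
\begin{enumerate}
\item[(D1)] no edge leads from a part to a later part,
\item[(D2)] no $E_i$ contains an infinite path, and
\item[(D3)] every $K_i$ is a core.
\end{enumerate}
This is a version of the ranking of Kupferman and Vardi~\cite{KV01} that does not
look at the colours.

\begin{lemma}\label{lem:decomposition}
Every level graph has a decomposition.
\end{lemma}

\begin{proof}
Let $E_0$ be the set of vertices in which no infinite path starts. It is closed
under successors. Remove it, and stop if nothing remains. Otherwise, every
remaining vertex $v$ reaches an infinite set $N(v)$ of remaining vertices
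(including~$v$).

We claim that some $N(v)$ is a core. If not, there are $v_0,\dots,v_n$ such that
$v_{i+1}\in N(v_i)$ and $N(v_i)\setminus N(v_{i+1})$ is infinite. If $N(v_i)$ and
$N(v_{i+1})$ agreed on the level of $v_n$, they would agree on all later levels.
So on that level the sets $N(v_0),\dots,N(v_n)$ give a strictly decreasing
sequence of $n+1$ nonempty subsets of $Q$, which is impossible.

Let $K_1$ be such a core. It is closed under successors in the remaining graph.
Remove it and repeat the procedure. By Lemma~\ref{lem:core}, at most $n$ cores
are removed.
\qed
\end{proof}

Fix a condition $\alpha$ and a set $U$ of vertices of $\G_w$. A label is
\emph{recurrent in $U$} if infinitely many edges of $\G_w$ inside $U$ have this
label. A label is \emph{live in $U$} if it belongs to a family of labels, all
recurrent in $U$, whose union is a model of~$\alpha$. Let $\live(U)$ be the set
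of edges inside $U$ whose label is live in~$U$. Note that $U'\subseteq U$ implies
$\live(U')\subseteq\live(U)$.

A \emph{hierarchy for $\alpha$} on $\G_w$ is a finite tree of vertex sets with
the following properties. The root is the set of all vertices. Each node $U$
comes with a set $L(U)\supseteq\live(U)$ of edges of $\G_w$ inside $U$ and with a
decomposition of the level graph $(U,L(U))$. The cores of this decomposition are
the children of $U$. Its other parts are the \emph{blocks} of~$U$.

The blocks of all nodes together partition the vertices of $\G_w$. The nodes at
distance $h$ from the root form \emph{layer}~$h$. By Lemma~\ref{lem:core}, each
layer has at most $n$ nodes. A \emph{naming} is an injective map from the blocks
to a set $\Lambda$ of \emph{names}, and each vertex gets the name of its block.
On level $t$, a naming thus gives a function $S_t\to\Lambda$.

\subsection{Complement Construction}

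Let $\Acc$ be equivalent to $\alpha_1\lor\dots\lor\alpha_r$. The construction has
two further parameters: a finite nonempty set $\Lambda$ of names, and a set $\T$
of tuples $\bar g=(g_1,\dots,g_r)$. The components of a tuple are functions
$S\to\Lambda$ with a common domain $S=\mathrm{dom}(\bar g)\subseteq Q$. Fix a
cyclic order on $[r]\times\Lambda$. The TELA $\C$ is defined as follows.
\begin{itemize}
\item Its states are the sets $S\subseteq Q$ and the \emph{macrostates}
  $(\bar g,j,\lambda,O)$, where $\bar g\in\T$, $(j,\lambda)\in[r]\times\Lambda$,
  and $O\subseteq g_j^{-1}(\lambda)$. We call $(j,\lambda)$ the \emph{pointer}.
  The initial state is $I$.
\item On a letter $a$, the state $S$ moves to $\delta(S,a)$ and to every
  macrostate with the domain $\delta(S,a)$. These transitions have no colours.
\item On $a$, the macrostate $(\bar g,j,\lambda,O)$ moves to
  $(\bar g',j',\lambda',O')$ iff
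  $\mathrm{dom}(\bar g')=\delta(\mathrm{dom}(\bar g),a)$ and either
  \begin{itemize}
  \item $O\ne\emptyset$ and $(j',\lambda')=(j,\lambda)$, or
  \item $O=\emptyset$, $(j',\lambda')$ follows $(j,\lambda)$ in the cyclic
    order, and $O'=(g'_{j'})^{-1}(\lambda')$.
  \end{itemize}
\item Such a transition has the colour $\bullet$ iff $O=\emptyset$. Moreover,
  for every $l\in[r]$, every transition $(q,a,q')$ of $\A$ with
  $q\in\mathrm{dom}(\bar g)$ contributes the colour
  \[
    \bigl(l,\ g_l(q),\ \mathsf p(q,a,q'),\ g'_l(q'),\ b\bigr).
  \]
  Here $b=1$ if $g_l(q)\neq g'_l(q')$, or if $l=j$, $q\in O$, and $q'\notin O'$.
  Otherwise $b=0$.
\item A set $M$ of colours of $\C$ defines a \emph{limit graph} $H_l(M)$ for each
  $l\in[r]$. This is a multigraph on $\Lambda$. Each
  $(l,\lambda,X,\lambda',b)\in M$ is an edge from $\lambda$ to $\lambda'$ with the
  label $X$, and the edge is \emph{marked} if $b=1$. A closed walk in $H_l(M)$ is
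  \emph{bad} if it has a marked edge and the union of its labels is a model
  of~$\alpha_l$.
\item The set $M$ is accepting iff $\bullet\in M$ and no $H_l(M)$ has a bad closed
  walk.
\end{itemize}
Every family of colour sets is the family of models of some condition, so $\C$ is
a TELA.

Intuitively, the transitions let the names change freely, and the colours record
how they changed. Suppose that the limit graphs pass the test. An accepting run
of $\A$ must then eventually keep one name and stop leaving~$O$. Such a run is
caught by the set $O$, a rotating breakpoint in the style
of~\cite{MH84,Schewe09}.

\begin{theorem}\label{thm:correct}
\textup{(i)} No word is accepted by both $\A$ and $\C$.

\noindent\textup{(ii)} Suppose that $\G_w$ has a hierarchy for each $\alpha_l$,
with namings whose $r$ functions on level $t$ form a tuple of $\T$ for almost
all~$t$. Then $w\in\lang(\C)$.
\end{theorem}

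\begin{proof}
(i) Suppose that both automata accept $w$. Let $\rho$ be a run of $\A$ that
satisfies some $\alpha_l$. Let $M$ be the set of colours seen infinitely often by
an accepting run of~$\C$. Since $\bullet\in M$, this run reaches the macrostates.

From then on, each step of $\rho$ contributes a colour with the first
component~$l$. The colours contributed infinitely often are exactly the edges of
some closed walk in $H_l(M)$. The union of their labels is the set of colours that
$\rho$ sees infinitely often, which is a model of~$\alpha_l$. The walk is not bad,
so it has no marked edge. Hence, from some time on, all steps of $\rho$ have $b=0$
and $g_l$ gives the state of $\rho$ a constant name~$\lambda$.

The pointer advances infinitely often, so at a later time it moves to
$(l,\lambda)$. The state of $\rho$ is then in $O$. As $b=0$ in all further steps,
it stays in $O$ forever. This contradicts $\bullet\in M$.

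(ii) We define a run of $\C$. It enters a macrostate with $O=\emptyset$ on a
sufficiently late level, and then it takes the tuples $\bar g$ from the namings.
Whenever $O\neq\emptyset$, the pointer $(j,\lambda)$ names a block $E$ of the
$j$-th hierarchy. We then let $O'$ consist of the successors of $O$ along the
edges of $\live(E)$, taken with respect to~$\alpha_j$.

If $E$ is a block of the node $U$, then $\live(E)\subseteq\live(U)\subseteq L(U)$.
By (D2), the edges of $\live(E)$ form no infinite path. By K\"onig's lemma, $O$
always becomes empty again. So the set $M$ of colours seen infinitely often
contains~$\bullet$.

Suppose that $H_l(M)$ has a bad closed walk. Each of its edges is contributed by
infinitely many edges of $\G_w$, which have the same label and join the
corresponding blocks of the $l$-th hierarchy. Let $U$ be the deepest node whose
subtree has all the blocks visited by the walk. The labels of the walk are
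recurrent in $U$ and their union is a model of $\alpha_l$. They are therefore live
in $U$, and all contributing edges belong to $L(U)$.

By (D1), the closed walk stays within one part of the decomposition of~$U$. By the
choice of $U$, this part is not a core, so it is a single block $E$. Thus the walk
consists of loops, and its labels are live in~$E$. A marked loop is contributed by
an edge inside $E$ that leaves $O$ while the pointer names~$E$. This edge belongs
to $\live(E)$, which contradicts our choice of~$O'$.
\qed
\end{proof}

\subsection{Length of the Acceptance Condition}

For the usual classes, the test on the limit graphs has a short formula, at a
small cost in states.

\begin{lemma}\label{lem:formula}
Let each $\alpha_l$ be a Streett condition with at most $k$ pairs or a disjunction
of at most $k$ basic conditions. Then $\C$ has an equivalent TELA with at most
$\poly(r,k,|\Lambda|)$ times as many states and with a condition of length
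$\poly(\|\A\|,k,|\Lambda|,\sum_l|\alpha_l|)$.
\end{lemma}

\begin{proof}
We first show that a condition may use $s$ existentially quantified Boolean
variables $x_1,\dots,x_s$ at the cost of a factor $s+1$. Replace each state by
copies $0,\dots,s$, and each transition by all transitions between the copies of
its ends. Add a fresh colour $x_i$ to the transitions that enter a copy $i\ge1$.
Every run lifts to a run that sees any prescribed set of fresh colours infinitely
often. So we can read $x_i$ as $\Inf(x_i)$. Negations are harmless, because
$\neg\Inf(c)$ is $\Fin(c)$.

As in Tseitin's encoding~\cite{Tseitin}, we introduce variables one at a time. Each
is defined by a formula over the atoms and the earlier variables, and we add all
definitions as conjuncts. It suffices to express the existence of a bad closed
walk with $\poly(r,k,|\Lambda|)$ definitions of polynomial length.

The graph $H_l(M)$ has at most $2|\Lambda|^2|\delta|$ possible edges, and the
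presence of each is an atom. Let $H'$ be a subgraph whose edges are described by
formulae. We define variables ``$\lambda$ reaches $\lambda'$ in $H'$ in at most $i$
steps'' for $i\le|\Lambda|$. Formulae of polynomial length then say that a given
edge, or a given colour, occurs inside the strongly connected component (SCC) of
$\lambda$ in~$H'$.

For a basic disjunct $\Fin(c_1)\land\dots\land\Fin(c_t)\land\varphi$, let $H'$
consist of the edges whose labels avoid $c_1,\dots,c_t$. A bad closed walk for this
disjunct exists iff some SCC of $H'$ has a marked edge and its colours
satisfy~$\varphi$.

For a Streett condition we use the refinement of SCCs from~\cite{EL87}. An SCC
\emph{violates} the pair $j$ if $B_j$ occurs in it and $G_j$ does not. Let
$H^0=H_l(M)$. Let $H^{i+1}$ consist of the edges that lie inside an SCC of $H^i$ and
carry no $B_j$ of a pair violated by that SCC. With additional variables ``$G_j$
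occurs in the SCC of $\lambda$ in $H^i$'', the graphs $H^0,\dots,H^k$ are described
by formulae of polynomial length.

A bad closed walk survives in every $H^i$. An SCC without a violated pair remains
unchanged, and any other SCC loses all occurrences of some~$B_j$. So no SCC of $H^k$
violates a pair. Hence a bad closed walk exists iff a marked edge lies inside an SCC
of~$H^k$.
\qed
\end{proof}

\section{Complementation of Union-Closed TELAs}\label{sec:unionclosed}

Let $d\ge1$. A function $g\colon S\to\omega$ is a \emph{$d$-tight ranking with $m$
anchors}, where $m\ge0$, if its values are at most $2md$ and include all the
\emph{anchors}
\[
  d,\ 3d,\ \dots,\ (2m-1)d .
\]
The number $m$ is determined by $g$, and $m\le|S|$. Let $\tight_d(n)$ be the number
of $d$-tight rankings on a set of size~$n$.

Let $\tight(n)$ count the classical tight rankings, whose maximum is odd and which
take all smaller odd values. It is known that $\tight(n)=((\kappa+o(1))n)^n$ with
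$\kappa\approx0.76$~\cite{FKV06,Yan08,Schewe09}.

\begin{lemma}\label{lem:count}
For $n\ge1$ the following hold:
\begin{enumerate}
\item[\textup{(i)}] $\tight(n)\le\tight_1(n)\le\tight(n+1)$;
\item[\textup{(ii)}] $2^n\le\tight_d(n)\le(2nd+1)^n$ and
  $\tight_d(n+1)\le(n+1)(2nd+2)\,\tight_d(n)$;
\item[\textup{(iii)}] $\tight_d(n)=(\Theta(nd/\log d))^n$ for $2\le d\le2^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Tight rankings are 1-tight. Adding a point with the value $2m+1$ turns a
1-tight ranking with $m$ anchors into a tight one.

(ii) All functions with values in $\{0,d\}$ are $d$-tight, and no value exceeds
$2nd$. From a ranking on $n+1$ points with at most $n$ anchors, some point can be
deleted without losing an anchor. There are at most $(n+1)(2nd+1)$ choices of this
point and its value. The rankings with $n+1$ anchors number
$(n+1)!\le(n+1)\,\tight_d(n)$.

(iii) Let $m=xn\ge1$. The number of rankings with $m$ anchors is at most
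\[
  n^m(3md)^{n-m}\le(3nd\cdot x^{-x}\cdot xd^{-x})^n\le(2nd/\ln d)^n,
\]
since $x^{-x}\le e^{1/e}$ and $xd^{-x}\le1/(e\ln d)$. Summing over $m$ gives the
upper bound. For the lower bound, let $m=\lceil n/\log_2d\rceil$, so that
$d^m\le4^n$. The rankings that take each anchor exactly once number at least
\[
  \tfrac{n!}{(n-m)!}(md)^{n-m}\ge(n/e)^m(md)^{n-m}\ge(md/4e)^n. \eqno\qed
\]
\end{proof}

\subsection{Upper Bound}

\begin{lemma}\label{lem:hierarchy}
Let $\alpha$ be union-closed, and let no infinite path of $\G_w$ satisfy~$\alpha$.
Then $\G_w$ has a hierarchy for $\alpha$ with the following property. If layer $h$
is nonempty, then $\alpha$ has an alternating chain of length $h$ whose members are
unions of labels of~$\A$.
\end{lemma}

\begin{proof}
Build the tree from the root, taking $L(U)=\live(U)$ and applying
Lemma~\ref{lem:decomposition}. Consider a branch $U_0,\dots,U_h$ from the root. For
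$i<h$, let $M_i$ be the union of the labels that are live in~$U_i$. There is such a
label, because $U_i$ has a child. So $M_i$ is a union of one or more models, and it
is a model by union-closedness.

Let $C_{i+1}$ be the set of colours that occur on infinitely many edges of $L(U_i)$
inside $U_{i+1}$. Then $C_{i+1}\subseteq M_i$, and $C_{i+1}$ is not a model by
Lemma~\ref{lem:core}. A label that is live in $U_{i+1}$ is recurrent in $U_{i+1}$ and
live in $U_i$. Hence $M_{i+1}\subseteq C_{i+1}$ whenever $i+1<h$. Therefore
\[
  C_h\subset M_{h-1}\subset C_{h-1}\subset\dots\subset C_1\subset M_0
\]
is an alternating chain of length $h$ made of unions of labels. In particular, the
tree is finite.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\A$ be a TELA with $n$ states and $\Acc=\alpha_1\lor\dots\lor\alpha_r$, where
each $\alpha_l$ is union-closed. Let $d\ge1$ be an upper bound on the depths of the
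conditions $\alpha_l$; if $\A$ is state-based, one may also take $d=n$. Then $\A$ has
a complement with at most $r\cdot\poly(n,d)\cdot\tight_d(n)^r$ states.
\end{theorem}

\begin{proof}
We use $\C$ with $\Lambda=\{0,\dots,2nd\}$. The set $\T$ consists of all $r$-tuples
of $d$-tight rankings with a common domain.

Let $w\notin\lang(\A)$, and take the hierarchy for $\alpha_l$ from
Lemma~\ref{lem:hierarchy}. It has no node beyond layer~$d$. This is also true for
state-based $\A$ and $d=n$: there are at most $n$ labels, so a chain of unions of
labels has at most $n+1$ members.

Let $m\le n$ be the number of leaves other than the root. There are at most $md$
nodes other than the root. Each node has one more block than it has children, so
there are at most $2md+1$ blocks. Each of the $m$ leaves is a core that forms a
single block. Name these blocks by the $m$ anchors, and the other blocks by other
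numbers from $\{0,\dots,2md\}$. By Lemma~\ref{lem:core}, this naming is $d$-tight on
almost all levels. By Theorem~\ref{thm:correct}, $\C$ is a complement of~$\A$.

We now count the macrostates with a fixed pointer $(j,\lambda)$. Let $g_j$ have the
domain $S$ and $m$ anchors. Change its value on $O$ to $(2m+1)d$, and give the value
$(2m+2)d$ to all of $Q\setminus S$. Then add two fresh points with the values
$(2m+1)d$ and $\min(\lambda,2md)$. The second point ensures that no anchor is lost.
The result is a $d$-tight ranking on $n+2$ points with $m+1$ anchors, and it
determines $S$, $O$, and~$g_j$. Every other $g_l$ extends by the value 0 to a
$d$-tight ranking on~$Q$. So $\C$ has at most
\[
  2^n+r(2nd+1)\cdot\tight_d(n+2)\cdot\tight_d(n)^{r-1}
\]
states, and the claim follows from Lemma~\ref{lem:count}(ii).
\qed
\end{proof}

\subsection{Lower Bound}

The lower bound has to hold for every acceptance condition of the complement.
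Following Yan~\cite{Yan08}, we pump a single run without changing the set of
transitions that it takes infinitely often.

\begin{lemma}\label{lem:pump}
Let $(x_e,y_e)_{e\in F}$ be a finite family of pairs of finite words, with all $x_e$
nonempty. Call the words $x_ey_e$ \emph{matched}. Suppose that
\begin{enumerate}
\item[\textup{(P1)}] $\A$ rejects every infinite concatenation of matched words, and
\item[\textup{(P2)}] any two distinct elements of $F$ can be ordered as $e,e'$ so
  that $\A$ accepts every concatenation of matched words and infinitely many copies
  of $x_ey_{e'}$.
\end{enumerate}
Then every complement of $\A$ has at least $|F|$ states.
\end{lemma}

\begin{proof}
Take an accepting run of a complement on $(\prod_{e\in F}x_ey_e)^\omega$. An
\emph{$e$-position} is a position between a factor $x_e$ and the following
factor~$y_e$. For each $e$, some state occurs at infinitely many $e$-positions.

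Suppose that one state serves two elements $e,e'$, ordered as in (P2). Choose
occurrences $t'_1<t_1<t'_2<t_2<\cdots$ of this state, where the $t'_i$ are
$e'$-positions and the $t_i$ are $e$-positions. Traverse every segment from $t'_i$ to
$t_i$ twice. The new run takes the same transitions infinitely often, so it is
accepting. Its word consists of matched words and one copy of $x_ey_{e'}$ for
each~$i$. By (P2), $\A$ accepts this word too, which is a contradiction.
\qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge1$.
\begin{enumerate}
\item[\textup{(i)}] For every condition $\alpha$ of depth $d\ge1$, there is an
  $n$-state TELA with the condition $\alpha$ whose every complement has at least
  $\tight_d(n)/(n+1)$ states.
\item[\textup{(ii)}] For every $r\ge1$, there is an $n$-state Rabin automaton with $r$
  pairs whose every complement has at least $(\tight_1(n)/(n+1))^r$ states.
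\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix an alternating chain $R_1\subset A_1\subset\dots\subset R_d\subset A_d$. For
an integer $D>-d$, let
\[
  X(D)=\begin{cases}
    A_{\min(D,d)} & \text{if } D>0,\\
    R_{1-D} & \text{if } D\le0.
  \end{cases}
\]
For $D,D'>-d$, the set $X(D)\cup X(D')$ is $R_{|D|+1}$ if $D+D'=0$. If $D+D'>0$, it
is one of the sets $A_i$. This is clear when both numbers are positive. If one of
them is $-i$ with $0\le i<d$, then the other is at least $i+1$, and
$A_{i+1}\supset R_{i+1}$.

Choose $m\in[n]$ so that the set $F$ of $d$-tight rankings on $Q$ with $m$ anchors is
as large as possible. Only one ranking has no anchors, so
$|F|\ge\tight_d(n)/(n+1)$. Let $a_j=(2j-1)d$, fix distinct states $q_1,\dots,q_m$, and
let $I=Q$. For each $g\in F$ there are two letters $x_g$ and $y_g$. For all
$j\in[m]$ and $q\in Q$, the automaton has the transitions
\begin{itemize}
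\item $(q_j,x_g,q)$ with the label $X(a_j-g(q))$, if $a_j-g(q)>-d$, and
\item $(q,y_g,q_j)$ with the label $X(g(q)-a_j)$, if $g(q)-a_j>-d$.
\end{itemize}

We check (P1). A path over $x_gy_g$ has the form $q_j\to q\to q_{j'}$. The numbers
$D=a_j-g(q)$ and $D'=g(q)-a_{j'}$ satisfy $2d(j-j')=D+D'>-2d$, so $j'\le j$. In a run
over matched words, the index $j$ is therefore eventually constant. From then on
$D+D'=0$, and the colours seen over each matched word form one of the sets~$R_i$.
These sets form a chain, so the run is rejecting.

We check (P2). Order two distinct rankings as $g,g'$ so that $g(q)<g'(q)$ for
some~$q$. Since $g(q)<2md$, there is $j$ with $a_j-d\le g(q)<a_j+d$. The numbers
$D=a_j-g(q)$ and $D'=g'(q)-a_j$ both exceed $-d$, and their sum is positive. So over
$x_gy_{g'}$ there is a loop at $q_j$ whose colours form some~$A_i$. Every ranking in
$F$ takes the value $a_j$, so over every matched word there is a loop at $q_j$ whose
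colours form~$R_1$. These loops give an accepting run, and Lemma~\ref{lem:pump}
applies.

(ii) Take $r$ copies of the automaton from (i) on the same set $Q$. The $l$-th copy
uses the chain $\emptyset\subset\{G_l\}$. The Rabin automaton has the condition
$\bigvee_l(\Fin(B_l)\land\Inf(G_l))$ and letters $x_{\bar g},y_{\bar g}$ for
$\bar g\in F^r$. The $l$-th copy reads these letters as $x_{g_l},y_{g_l}$. All states
are initial and all transitions of $Q\times\Sigma\times Q$ are present. A transition
has the colour $B_l$ if it is missing in the $l$-th copy, and $G_l$ if it has this
colour there.

A run satisfies the $l$-th pair iff some suffix of it is an accepting run of the
$l$-th copy. So (P1) follows from (P1) for all copies. For two distinct tuples, (P2)
follows from (P2) for a copy in which they differ.
\qed
\end{proof}

\section{Bounds for TELAs and their Subclasses}

We now apply the results to particular classes and then to all TELAs. In this
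section, a condition of a complement is \emph{short} if its length is
$\poly(\|\A\|)$.

\subsection{$\Inf$-TELAs and Generalized Rabin Automata}

\begin{corollary}\label{cor:rabin}
An $n$-state TELA whose condition is a disjunction of $r$ basic conditions has a
complement with $\poly(n,r)\cdot\tight_1(n)^r$ states and a short condition. At least
$(\tight_1(n)/(n+1))^r$ states are needed for some Rabin automata with $r$ pairs and,
if $r=1$, for some B\"uchi automata. Both bounds are $((\kappa+o(1))n)^{nr}$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $d=1$,
Lemma~\ref{lem:formula} with $k=1$, and Lemma~\ref{lem:count}(i).
\qed
\end{proof}

This removes the factor $\mu^n$ from the bound of~\cite{HLS} for $\Inf$-TELAs, where
$\mu$ can be exponential in the length of the condition. It also removes the factor
$\ell^{nr}$ for generalized Rabin automata. For plain Rabin automata, the bound stated
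in~\cite{HLS} is thus optimal up to a polynomial factor per pair, whatever condition
the output uses.

\subsection{Streett and Parity Automata}

\begin{corollary}\label{cor:streett}
An $n$-state Streett automaton with $k\ge1$ pairs has a complement with
$\poly(n,k)\cdot\tight_k(n)$ states and a short condition. Some such automata need
$\tight_k(n)/(n+1)$ states. The same holds for parity automata with $2k$ colours. For
$2\le k\le2^n$, both bounds are $(\Theta(nk/\log k))^n$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}(i) with $r=1$ and $d=k$, and
Lemmas~\ref{lem:formula} and~\ref{lem:count}(iii).
\qed
\end{proof}

For fixed $n$, the complement is thus of polynomial size.

\begin{corollary}\label{cor:statebased}
A state-based Streett automaton with $n$ states and any number of pairs has a
complement with $2^{O(n\log n)}$ states and a short condition. Some such automata need
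$2^{\Omega(n\log n)}$ states.
\end{corollary}

\begin{proof}
Each pair is given by two sets of states, so at most $4^n$ pairs remain after
removing duplicates. Apply Theorem~\ref{thm:upper} with $d=n$,
Lemma~\ref{lem:formula}, and the bound $\tight_n(n)\le(2n^2+1)^n$. For the lower
bound, take the B\"uchi automata from Theorem~\ref{thm:lower}(i). They become
state-based if each state remembers the last label, which doubles their number of
states.
\qed
\end{proof}

\subsection{General TELAs}

We use two facts about the subsets of a set of size $f$. Let
$W=\binom{f}{\lfloor f/2\rfloor}$. First, the subsets can be partitioned into $W$
chains~\cite{BTK51}. Second, there are at most $3^W$ upward-closed families of
subsets~\cite{Hansel}. The first fact lets us use only $W$ hierarchies. The second
keeps their heights out of the base of the bound.

\begin{theorem}\label{thm:general}
There is a constant $c$ such that the following hold for all $f\ge0$ and
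$W=\binom{f}{\lfloor f/2\rfloor}$.
\begin{enumerate}
\item[\textup{(i)}] Let $\A$ be an $n$-state TELA in whose condition $f$ colours occur
  under $\Fin$. Then $\A$ has a complement with at most $(cn)^{nW}$ states and a
  condition of length $\poly(\|\A\|,2^f)$.
\item[\textup{(ii)}] For every $n\ge4$ there is such a TELA, with $f+1$ colours in
  total, whose every complement has at least $((n-2)!)^W$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Phi$ be the set of colours that occur under $\Fin$. For $Z\subseteq\Phi$, a
\emph{$Z$-edge} is an edge whose label $X$ satisfies $X\cap\Phi\subseteq Z$. Obtain
$\varphi_Z$ from $\Acc$ by replacing $\Fin(B)$ by $\mathit{ff}$ for $B\in Z$ and by
$\mathit{tt}$ for $B\notin Z$. Consider the basic condition
\[
  \beta_Z=\varphi_Z\land\bigwedge_{B\in\Phi\setminus Z}\Fin(B).
\]
A model $M$ of $\Acc$ satisfies $\beta_{M\cap\Phi}$. A model of $\beta_Z$ satisfies
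$\Acc$, because all atoms replaced by $\mathit{tt}$ are true in it. Partition $2^\Phi$
into $W$ chains, and let $\alpha_l$ be the disjunction of the conditions $\beta_Z$ for
$Z$ in the $l$-th chain. Then $\Acc$ is equivalent to
$\alpha_1\lor\dots\lor\alpha_W$.

\emph{The hierarchies.} Let $w\notin\lang(\A)$, and let
$Z_1\supset\dots\supset Z_t$ be the $l$-th chain. We build a tree with
Lemma~\ref{lem:decomposition}. For a node $U$ in layer $h<t$, let $L(U)$ be the set of
$Z_{h+1}$-edges inside~$U$. In layer $t$, let $L(U)=\emptyset$. We call the nodes in
layer $h\ge1$ the \emph{$Z_h$-nodes}. They are cores of the graph of all $Z_h$-edges.

To prove $\live(U)\subseteq L(U)$, it suffices to show the following. If $U$ is in
layer $h$ and a union $M$ of labels recurrent in $U$ satisfies $\beta_{Z_i}$, then
$i>h$. This is trivial for $h=0$. For $h\ge1$, induction applied to the parent gives
$i\ge h$. Suppose that $i=h$. Let $C$ be the set of colours that occur on infinitely
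many $Z_h$-edges inside~$U$. Then $M\subseteq C$ and $C\cap\Phi\subseteq Z_h$, so $C$
satisfies $\beta_{Z_h}$. By Lemma~\ref{lem:core}, $\A$ accepts $w$, which is a
contradiction. So the tree is a hierarchy for~$\alpha_l$.

\emph{Different hierarchies are correlated.} For a vertex $v$, let $\mathcal U(v)$ be
the family of all $Z\subseteq\Phi$ such that $v$ lies in a $Z$-node. We claim that
$\mathcal U(v)$ is upward closed for almost all~$v$.

Let $K$ be a $Z$-node, and let $Z\subseteq Z_i$, where $Z_1\supset\dots\supset Z_t$ is
the chain of~$Z_i$. We show for $h=0,\dots,i$ that almost all of $K$ lies in one node
of layer $h$ in the hierarchy of this chain. For $h=0$, this node is the root. Suppose
that $U$ is such a node in layer $h<i$. Deleting finitely many initial levels from $K$
leaves a core $K'\subseteq U$ of the graph of $Z$-edges. Since $Z\subseteq Z_{h+1}$,
the $Z$-edges inside $K'$ belong to $L(U)$. Take a vertex of $K'$ in the earliest part
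of the decomposition of $U$ that meets~$K'$. It reaches almost all of $K'$, so by (D1)
almost all of $K'$ lies in that part. By (D2) and Lemma~\ref{lem:core}, the part is a
child of~$U$. This completes the induction. There are only finitely many nodes, so the
claim follows.

\emph{Counting.} A layer has at most $n$ nodes with at most $n$ children in total, and
hence at most $2n$ blocks. Let $\Lambda=\{0,\dots,f+1\}\times[2n]$, and name the blocks
of layer $h$ by pairs $(h,\cdot)$. If $v$ has the name $(h,\cdot)$ for the chain
$Z_1\supset\dots\supset Z_t$, then $\mathcal U(v)$ meets this chain in
$\{Z_1,\dots,Z_h\}$. So $\mathcal U(v)$ determines the first components of all $W$
names of~$v$.

Let $\T$ consist of the tuples in which, for each state of the domain, the first
components arise in this way from an upward-closed family. By
Theorem~\ref{thm:correct}, $\C$ is a complement of~$\A$. It has at most
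\[
  2^n+\bigl(1+3^W(2n)^W\bigr)^n\cdot W|\Lambda|\cdot2^n
\]
states. Lemma~\ref{lem:formula}, with $r=W$ and $k=f+1$, gives the length of the
condition at the cost of a factor $\poly(W,f,n)$. Since $f\le W$, the total is at most
$(cn)^{nW}$ for an absolute constant~$c$.

(ii) Let $|\Phi|=f$, and let $\mathcal Z$ be the family of its $W$ subsets of size
$\lfloor f/2\rfloor$. We use one further colour $G$ and the condition
\[
  \Inf(G)\land\bigvee_{Z\in\mathcal Z}\ \bigwedge_{B\in\Phi\setminus Z}\Fin(B).
\]
A run is accepting iff it sees $G$ infinitely often and, for some $Z\in\mathcal Z$,
eventually uses only $Z$-edges. The states are $1,\dots,n-2$, which are initial, and
two spare states $s,s'$. Labels are empty unless stated otherwise.

For $Z\in\mathcal Z$ and distinct $a,b\in[n-2]$, we define a word of $W+2$ new letters.
\begin{itemize}
\item The first letter has $a\to s$, $b\to s'$, and loops on the other numbered states.
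\item Next comes one letter for each $Y\in\mathcal Z$. It has loops on all $n$ states
  and two transitions with the label $Y$. These are $s\to b$ and $s'\to a$ if $Y=Z$,
  and $s\to a$ and $s'\to b$ otherwise.
\item The last letter has loops on the numbered states only.
\end{itemize}
The members of $\mathcal Z$ are pairwise incomparable. So along $Z$-edges this word acts
on $[n-2]$ as the transposition of $a$ and $b$. Along $Y$-edges, for any other
$Y\in\mathcal Z$, it acts as the identity. For every tuple $\pi=(\pi_Z)_{Z\in\mathcal Z}$
of permutations of $[n-2]$, a concatenation $u_\pi$ of such words therefore acts as
$\pi_Z$ along $Z$-edges, for all $Z$ at once.

One more letter, $\mathsf{down}$, has loops on the numbered states and transitions
$a\to b$ with the label $\{G\}$ for all $a>b$. Let $x_\pi=\mathsf{down}\cdot u_\pi$ and
$y_\pi=u_{\pi^{-1}}$. Along $Z$-edges, a matched word never increases the state, and it
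decreases the state whenever $G$ is seen. This gives (P1).

If $\pi\ne\sigma$, choose $Z$ with $\pi_Z\ne\sigma_Z$. The permutation
$\sigma_Z^{-1}\circ\pi_Z$ maps some $b$ to some $a>b$. Along $Z$-edges, $x_\pi y_\sigma$
thus has a loop at $a$ that sees $G$, and every matched word has a loop at~$a$. This gives
(P2), and Lemma~\ref{lem:pump} yields the bound.
\qed
\end{proof}

\section{Deterministic and Union-Closed Outputs}

Our construction combines nondeterminism with a condition that is not union-closed. We
show that it needs both.

\begin{lemma}\label{lem:separation}
Let $\alpha$ be a condition and $X_0$ a set of colours. Call a family $\mathcal Y$ of
colour sets \emph{good} if $X_0\cup\bigcup\mathcal Y$ is a model of~$\alpha$. Let
$\X_1,\dots,\X_N$, where $N\ge2$, be families such that no $\X_i$ has a good subfamily
(including the empty one), but $\X_i\cup\X_j$ has one whenever $i\ne j$. Then for every
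$s\ge1$ there is a TELA $\A$ with $2s$ states and the condition $\alpha$ such that
\begin{enumerate}
\item[\textup{(i)}] every complement of $\A$ with a union-closed condition has at least
  $N^s$ states;
\item[\textup{(ii)}] every deterministic TELA for $\lang(\A)$ has at least $N^{s/2}$
  states.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $t\in[s]$, the automaton has an initial state $p_t$ and a state~$q_t$. For
$X\in\bigcup_i\X_i$, the letter $(t,X)$ has loops on all states and the transition
$p_t\to q_t$ with the label $X_0\cup X$. The letter $\keep$ has $p_t\to p_t$ and
$q_t\to p_t$ for all~$t$. The letter $\drop$ has only the loops $p_t\to p_t$. All labels
not given are~$X_0$.

For $\sigma\in[N]^s$, let the word $z_\sigma$ list all letters $(t,X)$ with
$X\in\X_{\sigma(t)}$. We consider infinite concatenations of \emph{rounds}
$z_\sigma\keep$ and $z_\sigma\drop$, and we say that the former \emph{keeps}~$\sigma$. An
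infinite run stays in one pair $\{p_t,q_t\}$. Besides $X_0$, it may collect one set of its
choice from $\X_{\sigma(t)}$ in each round that keeps $\sigma$, and nothing in the other
rounds. Hence
\begin{quote}
$(*)$\quad a concatenation of rounds is accepted iff at least two different tuples are
kept infinitely often.
\end{quote}

(i) For each $\sigma$, take an accepting run of the complement on $(z_\sigma\keep)^\omega$.
It contains a loop that reads a power of $z_\sigma\keep$, starts between two rounds, and
sees exactly the colours that the run sees infinitely often. Suppose that the loops for
$\sigma\neq\tau$ start in the same state. Alternating them gives an accepting run, by
union-closedness. This contradicts~$(*)$.

(ii) Let $\mathcal D$ be a deterministic TELA for $\lang(\A)$. By $(*)$, it can read every
finite sequence of rounds. A \emph{$\sigma$-word} is a finite sequence of rounds that keeps
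no tuple other than~$\sigma$. Consider the graph of moves of $\mathcal D$ under such rounds,
and choose a state $e_\sigma$ in a bottom SCC that is reachable from the initial state. Then
every $\sigma$-word read from $e_\sigma$ can be extended by a $\sigma$-word to a loop
at~$e_\sigma$. Let $e'_\sigma$ be the state reached from $e_\sigma$ over~$z_\sigma$. It
suffices to show that the pair $(e_\sigma,e'_\sigma)$ determines~$\sigma$.

Suppose that $\sigma\ne\tau$ have the same pair $(e,e')$. Choose $\sigma$-words $u,v,v'$
such that $u$ leads from the initial state to $e$, and
\[
  \ell_1=z_\sigma\,\keep\,v\qquad\text{and}\qquad\ell_2=z_\tau\,\drop\,v'
\]
are loops at~$e$. Both $z_\sigma$ and $z_\tau$ lead from $e$ to~$e'$. So
$\ell_3=z_\tau\,\keep\,v$ is also a loop at $e$, and it uses only transitions of the first
two loops. The runs on $u(\ell_1\ell_2)^\omega$ and $u(\ell_1\ell_2\ell_3)^\omega$ therefore
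take the same transitions infinitely often. By $(*)$, the first word is rejected and the
second is accepted, which is a contradiction.
\qed
\end{proof}

\begin{theorem}\label{thm:separation}
Let $s\ge1$. Each of the following classes contains an automaton whose complements with a
union-closed condition have at least $P$ states, and whose equivalent deterministic TELAs
have at least $\sqrt P$ states:
\begin{enumerate}
\item[\textup{(i)}] $\Inf$-TELAs with $2s$ states and any given condition with $\mu\ge2$
  maximal non-models, for $P=\mu^s$;
\item[\textup{(ii)}] Streett automata with $2s$ states and $k\ge3$ pairs, for
  $P=((k-1)!)^s$;
\item[\textup{(iii)}] state-based Streett automata with $n=4s\ge8$ states and $s+1$ pairs,
  for $P=(s!)^s=2^{\Omega(n^2\log n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:separation} with $X_0=\emptyset$ and $\X_i=\{M_i\}$, where
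$M_1,\dots,M_\mu$ are the maximal non-models.

(ii) Let $X_0=\{B_0\}$. For each strict linear order $\prec$ on $[k-1]$, let
$\X_\prec=\{\{G_0,B_a,G_b\}\mid a\prec b\}$. The empty subfamily violates the pair~0. A
nonempty subfamily violates the pair of the $\prec$-least $a$ for which $B_a$ occurs in it.
Two different orders disagree on some $a$ and $b$, and then
$\{\{G_0,B_a,G_b\},\{G_0,B_b,G_a\}\}$ is good. So Lemma~\ref{lem:separation} applies.

(iii) We modify the automaton from (ii) with $k=s+1$. Give the states $p_t$ and $q_t$ the
label $\{B_0\}$. For each $a\in[s]$, add a state $a'$ with the label $\{B_a\}$ and a state
$a''$ with the label $\{G_0,G_a\}$. Replace the letter $(t,\{G_0,B_a,G_b\})$ by a word of
three new letters. They have the transitions $p_t\to a'$, $a'\to b''$, and $b''\to q_t$,
respectively, and each has loops on all $2s$ original states. Property $(*)$ still holds,
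and the two bounds of Lemma~\ref{lem:separation} used nothing else.
\qed
\end{proof}

In case (i), Corollary~\ref{cor:rabin} gives complements whose number of states does not
depend on~$\mu$. In case (ii) with two states, Corollary~\ref{cor:streett} gives $\poly(k)$
states, while determinization needs $2^{\Omega(k\log k)}$. In case (iii),
Corollary~\ref{cor:statebased} gives $2^{O(n\log n)}$ states, while determinization needs
$2^{\Omega(n^2\log n)}$.

\section{Related Work}

The closest work is that of Havlena, Leng\'al, and \v{S}mahl\'ikov\'a~\cite{HLS}. They label
the run DAG with ranks and with models of the negated condition, and they store both in the
states. Our starting point was that these models can be left to the acceptance condition.
Alexaj et al.~\cite{Elevator} obtain smaller complements by restricting the structure of the
input to elevator automata. Safra and Vardi~\cite{SV89} showed that complementing Emerson-Lei
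automata is doubly exponential even if the output is an Emerson-Lei automaton.
Theorem~\ref{thm:general} locates this blow-up in the colours under~$\Fin$.
Boker~\cite{Boker18} compares the succinctness of many acceptance types, including
disjunctions of Streett conditions. Determinization of TELAs is studied in~\cite{JJBK22}.

Our construction builds on rankings of run DAGs~\cite{KV01}, tight rankings~\cite{FKV06}, and
the rotating breakpoint of~\cite{Schewe09}. Nested rankings related to our hierarchies were
used for Streett and parity automata in~\cite{KV05,CZupper,SV14}. Schewe and Varghese gave
tight bounds for complementing generalized B\"uchi automata~\cite{SV12} and transition-based
parity automata~\cite{SV14} into B\"uchi automata. In these constructions the transition
relation enforces the consistency of the ranking, whereas we check it in the limit.
Alternating chains go back to Wagner~\cite{Wagner79}.

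On the side of lower bounds, Yan~\cite{Yan08} proved the bound for B\"uchi inputs and all
common output types. Theorem~\ref{thm:lower}(i) extends it to every depth. The permutations
in Theorem~\ref{thm:general}(ii) and the merging of loops in Lemma~\ref{lem:separation}(i)
follow Michel~\cite{Michel88}. Independent rankings for different Rabin pairs are due to Cai,
Zhang, and Luo~\cite{CZL09}. For B\"uchi and Streett outputs, bounds like those of
Theorem~\ref{thm:separation} were proved by Yan~\cite{Yan08} for generalized B\"uchi inputs
and by Cai and Zhang~\cite{CZlower} for Streett inputs. The main addition of
Theorem~\ref{thm:separation} is the bound for deterministic automata with an arbitrary
condition. For state-based Streett automata, it matches the $2^{O(n^2\log n)}$
determinization of~\cite{CZhelp} up to a constant in the exponent.

\end{document}
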